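# Hubs Need Room: Kissing Numbers Govern False-Accept Control in Embedding-Based Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier built on embeddings usually takes as its threshold the $k$-th largest impostor score among $m$ calibration identities. Its nominal false-accept rate (FAR) is about $k/N$, where $N=\binom{m+2}{2}$, but Khazem (2026) showed that hub identities can force a FAR of order $1/m$. We ask how much of this damage the geometry of the embedding space allows. The answer is set by a kissing number $K$. For cosine similarity, $k=1$ and $m\ge K$, the worst FAR over exchangeable identities lies between $K/N$ and $(K+1)/N$, and we find its leading term for every $k$ and $m$. For independent identities the worst FAR has order $(k+\min\{m,\sqrt{kK}\})/N$. Over all spaces with kissing number $K$, its sharp asymptotic form for large $m$ is $(k+c_k\sqrt K)/N$, with $c_1=\sqrt{\pi/6}$ and $c_k\sim\sqrt{2k}$. A valid calibration-only threshold needs $\Theta(\min\{1/\alpha,\sqrt{K/\alpha}\})$ identities to match the oracle at level $\alpha$. On the sphere $K$ is exponential in the dimension $d$, but taking the square root of the threshold replaces it by $d$. A slightly larger correction gives FAR $O(1/m^2)$ in every dimension, and no correction below the square root does.

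## 1 Introduction

Many systems decide whether two images show one identity by comparing the cosine of their embeddings with a threshold. The threshold is usually a high quantile of the $\binom m2$ impostor scores among $m$ calibration identities. Khazem (2026) showed why this is unsafe. A *hub*, an identity that scores highly against a fraction $\rho$ of the population, may be missing from the calibration set and then contributes about $2\rho/m$ to the FAR. That paper's remedy, COVE, compares each trial with all the stored calibration embeddings.

The argument takes $\rho$ as a free parameter, but in an embedding space it is constrained. If too many identities are close to one hub, some of them are close to each other. Their pairs then raise the threshold even when the hub is absent. We therefore ask: *how wrong can the pair quantile be in a given embedding space?*

We give three answers. (i) We determine the worst-case FAR in terms of a kissing number $K$. At the top of the score distribution, dependence between pairs costs a factor of about $K$ for exchangeable identities and of order $\sqrt K$ for independent ones, however large $m$ is (Theorems 1 and 2). (ii) We find, up to constants, how many identities any calibration-only threshold needs to match the oracle (Theorem 3). (iii) We show that a square-root correction removes the exponential dependence on dimension and cannot be improved (Theorem 4).

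## 2 Related work

**Calibration from dependent pairs.** The closest work is Khazem (2026). Its Proposition 1 bounds the FAR of the pair quantile by $(k+2m)/N$, the best distribution-free bound we know of. We use that paper's rank argument and its device of inserting a hub. Conformal methods for dyadic data obtain validity from symmetries of the array or of the sampling design (Blanchard et al., 2024; Du et al., 2025; Lunde et al., 2026). Concentration inequalities for U-statistics control the pair count at a fixed threshold (Hoeffding, 1963; Ai et al., 2026). For one fixed regular density, close pairs are asymptotically Poisson (Silverman and Brown, 1978). Our bounds are uniform over laws.

**Hubs and geometry.** It is classical that a point can be the nearest neighbour of only boundedly many others in fixed dimension (Stone, 1977), and kissing numbers appear in this role in the study of hubness (Radovanović et al., 2010). Lemma 1 is the spherical form of that fact. The inequalities behind Theorem 4 are the simplex bounds of Rankin (1955).

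**Extremal graphs in probability.** Applying Turán's theorem (Turán, 1941) to an independent sample goes back to Katona (1969). Alon and Yuster (1995) use packing constants to compare small-distance probabilities of two independent vectors. These results concern fixed thresholds, whereas ours is an order statistic of the sample.

## 3 Setting

Units take values in a set $\mathcal X$ with a symmetric measurable score $g$. The main example is cosine similarity on the unit sphere $S^{d-1}\subset\mathbb R^d$, $d\ge2$. Calibration uses $U_1,\dots,U_m$, $m\ge2$, and an impostor trial has score $s^\star=g(U_{m+1},U_{m+2})$. Put $M=\binom m2$ and $N=\binom{m+2}2$, so that $m^2/2\le N\le6M$.

We consider two models. In the first, the $m+2$ units are *exchangeable*, as when identities are drawn without replacement from a pool. In the second they are *i.i.d.* with law $Q$, and we write
$$\bar G(s)=\mathbb P(g(U_1,U_2)\ge s),\qquad h(u;s)=\mathbb P(g(u,U_1)\ge s).$$

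A *calibration-only threshold* accepts when $s^\star$ exceeds a number $\hat\tau$ computed from the calibration units and independent randomization. For $1\le k\le M$, the *pair quantile* takes $\hat\tau=S_{(k)}$, the $k$-th largest calibration pair score. Its false-accept rate is
$$\mathrm{FAR}_k=\mathbb P(s^\star>S_{(k)}).$$
The usual empirical quantile at level $\alpha$ has $k=\lfloor\alpha M\rfloor+1$.

## 4 What the pair quantile can guarantee

**Definition 1 (kissing number).** The kissing number of $(\mathcal X,g)$ is the largest $r$ for which there are units $u,v_1,\dots,v_r$, repetitions allowed, and a level $s$ with
$$g(u,v_i)\ge s>g(v_i,v_j)\qquad(i\ne j).$$

Let $K_d$ be the largest number of unit vectors in $\mathbb R^{d-1}$ with pairwise angles strictly above $60^\circ$. Thus $K_3=5$, $K_4=12$, and $2^{0.207d}\le K_d\le2^{0.402d}$ for large $d$ (see Conway and Sloane, 1999).

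**Lemma 1.** Cosine similarity on $S^{d-1}$ has kissing number $K_d$.

A subset of the sphere may have a much smaller kissing number. For instance, it is at most $\Lambda$ if every ball of the subset is covered by $\Lambda$ balls of half the radius.

Throughout, $K\ge2$ is an integer. Let $T$ be the largest number of points that can be split into $K$ groups with fewer than $k$ within-group pairs. Then $T=K$ for $k=1$. In general,
$$\max\{K,\lfloor\sqrt{2kK}\rfloor\}\le T\le K+\sqrt{2kK},$$
by a random split and by convexity. Put $\bar T=\min\{m,T\}$.

**Theorem 1 (exchangeable identities).** (a) If the kissing number is at most $K$, every exchangeable law satisfies $N\,\mathrm{FAR}_1\le K+1$ and
$$N\,\mathrm{FAR}_k\le k+\bar T+\min\{\bar T,\ 3(k+2\bar T)^{2/3}\}.$$
(b) On $S^{d-1}$, with $K=K_d$, some exchangeable law has
$$N\,\mathrm{FAR}_k\ge\bar T+(k-1-\sqrt{2k})_+ .$$

*Proof idea.* When a trial is accepted, the calibration units near either trial unit form fewer than $k$ close pairs. By Turán's theorem there are at most $T$ of them, which bounds the trial's rank among all $N$ pairs. A hub surrounded by $K$ tight clusters attains the bound (Appendix A.2). □

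On the sphere, the worst FAR is therefore $(w+O(w^{2/3}))/N$ with $w=k+\bar T$, for all $m$, $k$ and $d$. As $k\to\infty$, its ratio to $k/N$ tends to one if and only if $k/\min\{m,K_d\}\to\infty$. For $k=1$, it has order $1/m$ if and only if $K_d\gtrsim m$.

## 5 Independent identities: a birthday law

For $k=1$, the extremal law above places exactly one identity in each cluster. Independent sampling cannot do this, because some cluster is hit twice after about $\sqrt K$ draws. To state the effect, define
$$\Phi_k(b)=\mathbb P\big(\mathrm{Poisson}(b^2/2)<k\big),\qquad \Psi_k(\theta)=\sup_{b>0}e^{-\theta/b}\Phi_k(b),\qquad c_k=\int_0^\infty\Psi_k(\theta)\,d\theta .$$
Appendix A.4 shows that $c_1=\sqrt{\pi/6}$ and $c_k\sim\sqrt{2k}$.

**Theorem 2 (independent identities).** Let the units be i.i.d. and the kissing number at most $K$.

(a) For a universal constant $C$,
$$N\,\mathrm{FAR}_k\le C\big(k+\min\{m,\sqrt{kK}\}\big).$$
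On $S^{d-1}$, with $K=K_d$, some law satisfies the reverse inequality with $1/32$ in place of $C$.

(b) As $k+K\to\infty$, uniformly over $m$, the space and the law,
$$N\,\mathrm{FAR}_k\le(1+o(1))\,(k+c_k\sqrt K).$$

(c) If also $m/\sqrt{kK}\to\infty$, equality in (b) is attained by cosine similarity on a set of unit vectors with kissing number at most $K$. If moreover $k\to\infty$ and $K=K_d$, the same value is attained by a law on $S^d$.

*Proof idea.* Take a level that $\theta\sqrt K$ calibration pairs reach on average. Fewer than $k$ pairs can reach it with non-vanishing probability only if most of this average comes from rare hubs. Suppose the hubs have total mass $a/m$ and at most $b\sqrt K$ expected neighbours each, so that $ab\ge\theta$. Calibration misses them with probability about $e^{-a}$. The neighbours of the strongest hub form fewer than $k$ close pairs with probability at most about $\Phi_k(b)$. Optimizing over $b$ and integrating over $\theta$ gives $c_k$ (Appendices A.3 and A.4). □

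The two sampling models thus differ by an unbounded factor. At $k=1$, a FAR of order $1/m$ requires $K\gtrsim m^2$ for independent identities, against $K\gtrsim m$ for exchangeable ones.

## 6 How many identities a threshold needs

The same geometry limits every calibration-only rule. Call a calibration-only threshold on $S^{d-1}$ *$\varepsilon$-efficient at level $\alpha$* if it has two properties:

1. Its FAR is at most $\alpha$ under every exchangeable law.
2. Under every i.i.d. law, with probability at least $1-\varepsilon$, it accepts all scores $s$ with $\bar G(s)\le(1-\varepsilon)\alpha$.

The second property says that it accepts everything the oracle threshold accepts at level $(1-\varepsilon)\alpha$.

**Theorem 3 (number of identities).** Let $0<\alpha\le1/6$, $0<\varepsilon\le1/2$ and
$$m_0=\min\{1/\alpha,\ \sqrt{K_d/\alpha}\}.$$
If $m\ge100\varepsilon^{-3}m_0$, the pair quantile with $k=\lfloor(1-\varepsilon/2)\alpha N\rfloor$ is $\varepsilon$-efficient. If $m<m_0/16$, no calibration-only threshold is, even if validity is required only under i.i.d. laws.

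In fixed dimension, a threshold thus needs only $\Theta(\alpha^{-1/2})$ identities as $\alpha\to0$. This is the order at which COVE first accepts a trial.

## 7 A square-root threshold with a guarantee

For common encoders $K_d$ is far larger than $m$. A margin reduces it. For $j\in\{2,3,\dots,\infty\}$, define
$$\hat\tau_{k,j}=\Big(S_{(k)}+\frac{1-S_{(k)}}{j+1}\Big)_+^{1/2}.$$
For $j=\infty$ this is the square root of the pair quantile.

**Theorem 4 (square-root threshold).** Consider cosine similarity on $S^{d-1}$.

(a) Theorem 1 and parts (a) and (b) of Theorem 2 hold for $\hat\tau_{k,j}$ with $K=\min\{j,d\}$. In particular, under every exchangeable law,
$$\mathbb P(s^\star>\hat\tau_{1,j})\le\frac{\min\{j,d\}+1}{N}.$$

(b) Let $0<c<\sqrt s<1$ and $d\ge1+6\ln m/(s-c^2)^2$. There is a law $Q$ under which $S_{(1)}\le s$ with probability at least $1-1/m$, and yet
$$\mathbb P_Q(\hat\tau<c)\le(m+2)\alpha/2$$
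for every calibration-only threshold with FAR at most $\alpha$ under all exchangeable laws.

For example, $m=10^4$, $k=1$ and $j=24$ give FAR below $5\cdot10^{-7}$ in every dimension, and the verifier stores a single number. A largest impostor score of $0.5$ gives the threshold $0.72$, and one of $0.9$ gives $0.95$. At this $m$, the two valid calibration-only baselines of Khazem (2026) accept nothing below a level of about $2\cdot10^{-4}$. Part (b) shows that a guarantee of order $o(1/m)$ in all dimensions forces a correction at least as large as the square root.

## 8 Limitations

*High dimension.* When $K_d$ is very large, geometry does not protect the uncorrected quantile. The encoder's range may have a small kissing number, but calibration data alone cannot certify this.

*Constants on the full sphere.* The constant $c_k$ is sharp over spaces with a given kissing number. On $S^{d-1}$ itself, the i.i.d. worst case is determined up to a universal factor. For $k\to\infty$ and $m\gg\sqrt{kK_d}$, it lies asymptotically between the values for $K_{d-1}$ and $K_d$.

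*Scope.* The FAR is marginal over calibration, and the cosine results concern unquantized scores. We ran no experiments, so the true-accept cost of the square root on real embeddings is unmeasured. COVE needs no such margin.

## A Proofs

To cover Theorem 4 as well, we prove Theorem 1 and Theorem 2(a,b) for the rule that accepts when $S_{(k)}<\psi(s^\star)$, where $\psi$ is measurable and $\psi(s)\le s$. The pair quantile has $\psi(s)=s$.

At level $s$, a *cap* is a set $\{v:g(u,v)\ge s\}$, and a *match* is a pair scoring at least $\psi(s)$. Every pair scoring at least $s$ is a match. Let $X(s)$ count the calibration matches, so that a trial is accepted exactly when $X(s^\star)<k$.

The upper bounds assume only that any $K+1$ units in a cap contain a match. The lower bounds on the sphere assume that $\psi(s)\to\psi(1)=1$ as $s\to1$, and that a *star* exists at every level $s<1$ near $1$. A star is a hub $u$ with $K$ leaves, each scoring exactly $s$ against $u$, no two of which match.

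Turán's theorem states that a graph on $n$ vertices with no independent set of size $K+1$ has at least as many edges as $K$ disjoint cliques of nearly equal sizes on those vertices. Hence
$$n\text{ units in a cap span at least }\tfrac{n^2}{2K}-\tfrac n2\text{ matches, and at least }k\text{ if }n>T.\tag{1}$$

Next, let $Z$ count the related pairs among $n$ i.i.d. points, for a symmetric relation under which each point is related to a fresh one with probability at most $\beta$. Disjoint pairs are independent, and each pair meets fewer than $2n$ others, so
$$\operatorname{Var}Z\le(1+2n\beta)\,\mathbb EZ.\tag{2}$$

### A.1 Lemma 1 (the sphere)

Take $K_d+1$ units in the cap at $u$ of level $s$. Write $v_i=u\cos a_i+w_i\sin a_i$, with $a_i\in[0,\pi]$ and unit vectors $w_i\perp u$. Two of them have $\langle w_i,w_j\rangle\ge1/2$, say with $a=a_i\le a_j=b$. Then
$$\langle v_i,v_j\rangle-\cos b\ge\tfrac12\sin a\sin b-(1-\cos a)\cos b.$$
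The right side is nonnegative if $b\ge\pi/2$. It is also nonnegative if $b<\pi/2$, because $1-\cos a=\sin a\tan(a/2)\le\frac12\sin a\tan b$. So $\langle v_i,v_j\rangle\ge\cos b\ge s$.

Conversely, take $K_d$ unit vectors $w_i\perp u$ with pairwise inner products at most $\gamma<1/2$. The leaves $su+\sqrt{1-s^2}\,w_i$ have pairwise scores at most $s^2+\gamma(1-s^2)$. This is below $s$ whenever $\gamma/(1-\gamma)<s<1$, which gives the stars. □

### A.2 Theorem 1 (exchangeable identities)

Given $m+2$ units, call a pair *good* if it is accepted when the other $m$ units serve as calibration. By exchangeability, $N\,\mathrm{FAR}_k$ is the expected number of good pairs.

*Part (a).* Let $\{x,y\}$ be good, with score $s$. Fewer than $k$ pairs disjoint from it score at least $s$. By (1), each of $x$ and $y$ scores at least $s$ against at most $\bar T$ of the other $m$ units. So at most $E=k+2\bar T$ pairs score at least $s$. Applying this to the lowest good pair gives a graph with at most $E$ edges that contains all good pairs.

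At most $2E^{1/3}$ vertices of this graph have degree above $E^{2/3}$, and at most $2E^{2/3}$ pairs join two of them. Among the remaining good pairs take the lowest. One of its ends has degree at most $E^{2/3}$, so at most $k+\bar T+E^{2/3}$ pairs score as high as it does. The total is at most $k+\bar T+3E^{2/3}$.

For $k=1$, two disjoint pairs cannot both be good. The good pairs therefore form a triangle or share a unit. In the first case there are $3\le K+1$ of them. In the second, (1) applied to the lowest one leaves room for at most $K$ others.

*Part (b).* Split $\bar T$ points into at most $K$ groups so that the number $k'$ of within-group pairs is as large as possible subject to $k'<k$. At least two groups are nonempty. Otherwise $\binom{\bar T}2<k$, which contradicts $k\le M$ if $\bar T=m$, and the maximality of $T$ if $\bar T=T$.

The largest group has size $z\le1+\sqrt{2k}$. Moving a point into it raises $k'$ by between $1$ and $z$. By maximality, $k'\ge k-1-\sqrt{2k}$.

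Place one unit at the hub of a star and the groups at its leaves. Place the remaining units at fixed distinct points other than the hub, and take the level so near $1$ that they match nothing. Then all $k'$ within-group pairs and all $\bar T$ hub–leaf pairs are good. A uniformly random ordering of the units gives the required law. □

### A.3 Two lemmas on independent samples

**Lemma 2 (birthday bound).** Let $Y$ count the matches among $n\ge2$ i.i.d. units in a cap, and put $\mu=\binom n2/K$. Then
$$\mathbb P(Y<k)\le\Big(1-\frac k\mu\Big)^{-2}\Big(\frac1\mu+\frac8{n-1}\Big)\qquad\text{if }\mu>k,\tag{3}$$
$$\mathbb P(Y<k)\le\mathbb P(\mathrm{Poisson}(\mu)<k)+8n/K.\tag{4}$$

*Proof.* Draw $L$ units from the same law. Let $\Gamma$ be an inclusion-maximal subgraph of their match graph with degrees at most $\lceil2L/K\rceil$. Suppose $xL$ vertices have degree below this limit. By maximality, every match between two of them belongs to $\Gamma$. By (1), the degree sum of $\Gamma$ is at least
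$$\frac{2(1-x)L^2}K+\frac{x^2L^2}K-L\ \ge\ \frac{L^2}K-L.$$

Draw $n$ vertices uniformly with replacement, and let $Y'$ count the pairs of draws that are edges of $\Gamma$. Given that no vertex repeats, the drawn units are i.i.d. and span at least $Y'$ matches. Hence $\mathbb P(Y<k)\le\mathbb P(Y'<k)+n^2/L$.

Given $\Gamma$, the mean of $Y'$ is $\mu'\ge\binom n2(1/K-1/L)$, and (2) applies with $\beta=2/K+1/L$. For $\mu'>k$, Chebyshev's inequality bounds $\mathbb P(Y'<k\mid\Gamma)$ by $(1+2n\beta)\mu'/(\mu'-k)^2$, which decreases in $\mu'$. Letting $L\to\infty$ gives (3).

For (4), write $Y'=\sum_eI_e$. The Chen–Stein bound (Arratia et al., 1989, Theorem 1) states that the total variation distance between $Y'$ and $\mathrm{Poisson}(\mu')$ is at most $(b_1+b_2)/\mu'$. Here $b_1$ sums $\mathbb EI_e\,\mathbb EI_f$ over intersecting pairs $e,f$, and $b_2$ sums $\mathbb EI_eI_f$ over distinct intersecting pairs. Each is at most $2n\beta\mu'$. The Poisson lower tail decreases in its mean, so $L\to\infty$ gives (4). □

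We apply Lemma 2 to the calibration units that fall in a cap, which are i.i.d. given their number. Put
$$\pi(s)=\mathbb P(X(s)<k),\qquad\lambda(s)=M\bar G(s),$$
so that $\mathrm{FAR}_k=\mathbb E\pi(s^\star)$. Since $\mathbb P(\bar G(s^\star)\le x)\le x$, every non-increasing $f\ge0$ satisfies
$$\mathbb Ef(\lambda(s^\star))\le\frac1M\int_0^\infty f.\tag{5}$$

**Lemma 3 (tail bound).** For a universal $c>0$,
$$\pi(s)\le2\exp\Big\{-c\sqrt{\lambda(s)/(k+\sqrt{kK})}\Big\}.$$

*Proof.* Assume $\bar G(s)>0$ and put $v=k+\sqrt{kK}$. Let $n$ be the least integer with $\binom n2\bar G(s)\ge1600v$. We claim that $n$ units span fewer than $k$ matches with probability at most $1/2$.

Suppose first that $n\sup_uh(u;s)\le100\sqrt{kK}$. By (2), the number of pairs scoring at least $s$ falls below half its mean with probability at most $4(1+200\sqrt{kK})/(1600v)\le1/2$.

Otherwise some cap has expected occupancy above $100\sqrt{kK}$. It receives at least $\lceil50\sqrt{kK}\rceil$ units with probability at least $0.96$. For that many units $\mu\ge625k$, and the bound (3) is below $0.2$. This proves the claim.

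Splitting the calibration set into blocks of size $n$ gives $\pi(s)\le2^{-\lfloor m/n\rfloor}$. Since $n\ge3$ is minimal, $n^2\bar G(s)\le9\binom{n-1}2\bar G(s)<14400v$. So $m/n\ge\sqrt{\lambda(s)/(7200v)}$. □

### A.4 Theorem 2 (independent identities)

**The constants.** For $k=1$, the supremum defining $\Psi_1$ is attained at $b=\theta^{1/3}$. Hence
$$c_1=\int_0^\infty3b^2e^{-3b^2/2}\,db=\sqrt{\pi/6}.$$
In general $\Phi_k$ is the survival function of a $\chi_{2k}$ variable. So $\Phi_k(y\sqrt{2k})$ is at most $\min\{1,y^{-2}\}$ and tends to $\mathbf 1\{y<1\}$ for $y\ne1$. It follows that $\Psi_k(x\sqrt{2k})\to e^{-x}$, dominated by $\min\{1,x^{-2}\}$. Thus $c_k\sim\sqrt{2k}$.

**Part (a).** Lemma 3 and (5) give $N\,\mathrm{FAR}_k\le C(k+\sqrt{kK})$, and Theorem 1 gives $N\,\mathrm{FAR}_k\le k+2m$.

For the lower bound we use two laws, each with its remaining mass uniform on the sphere. The first has an atom of mass $\sqrt{k/(4M)}$. A trial with both units at the atom is accepted with probability at least $3/4$, by Markov's inequality. So $N\,\mathrm{FAR}_k\ge k/16$.

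For the second, let $\ell=\frac12\min\{m,\sqrt{kK}\}$. Put mass $1/(4m)$ on the hub of a star and $\ell/(mK)$ on each leaf. A hub–leaf trial has probability $\ell/(2m^2)$. It is accepted unless calibration contains one of the following:

- the hub, which has probability at most $1/4$;
- at least $k$ same-leaf pairs, which has probability at most $\ell^2/(2kK)\le1/8$;
- a match involving a uniform unit, which has probability at most $1/8$ when the level is near $1$.

So $N\,\mathrm{FAR}_k\ge\ell/8$. The larger of the two bounds gives the factor $1/32$.

In (b) and (c) we pass to subsequences along which either $k\to\infty$, or $k$ is fixed and $K\to\infty$.

**Part (b), $k\to\infty$.** Put $w=k+\sqrt{2kK}$ and fix $\varepsilon\in(0,1)$. Call a trial *relevant* if $\lambda(s^\star)\le Aw$, for a constant $A$. Apply (5) to the bound of Lemma 3, truncated at its value at $Aw$. For $A$ large, this shows that the other trials contribute at most $\varepsilon w/N$ to the FAR.

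Relevant trials have probability at most $Aw/M$. An event whose probability given the trial is uniformly $o(1)$ therefore contributes $o(w/N)$ on them. For a relevant trial $(x,y)$ with score $s$, put $D_x=mh(x;s)$ and $D_y=mh(y;s)$. There are three cases.

1. *$\max\{D_x,D_y\}>(1+\varepsilon)\sqrt{2kK}$.* With probability $1-o(1)$, one cap receives at least $(1+\varepsilon/2)\sqrt{2kK}$ calibration units. By (3), $\pi(s)=o(1)$.

2. *$\min\{D_x,D_y\}>\varepsilon w$.* Let $p(x)$ be the probability that $(x,U_1)$ is relevant. Then $p(x)\ge h(x;s)$ and $\mathbb Ep(U_1)\le Aw/M$. Both trial units lie in $\{p>\varepsilon w/m\}$, a set of mass at most $Am/(\varepsilon M)$. This case has probability $O(1/N)=o(w/N)$.

3. *Neither holds.* Count the pairs scoring at least $s$ that join $x$ or $y$ to a calibration unit. This count has mean at most $\sqrt{2kK}+2\varepsilon w$ and variance $O(w)$. So it is at most $\sqrt{2kK}+3\varepsilon w$ with probability $1-o(1)$. If the trial is then accepted, at most $(1+3\varepsilon)w$ of the $N$ pairs score as high as it does. In any array, at most $(1+3\varepsilon)w$ pairs have this property. By exchangeability, it has probability at most $(1+3\varepsilon)w/N$.

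Summing gives $N\,\mathrm{FAR}_k\le(1+4\varepsilon+o(1))w$.

**Part (b), $k$ fixed.** We may assume $m\to\infty$, since otherwise $N=o(\sqrt K)$. We claim that, along any sequence of spaces, laws and levels,
$$\lambda(s)/\sqrt K\to\theta\in(0,\infty)\quad\Longrightarrow\quad\limsup\pi(s)\le\Psi_k(\theta).\tag{6}$$
Pass to a subsequence along which $b_K=m\sup_uh(u;s)/\sqrt K$ tends to some $b\in[0,\infty]$. Call $u$ *heavy* if $mh(u;s)>K^{1/3}$, and *light* otherwise. Let $a=mQ(\text{heavy})$. Markov's inequality gives $a=O(K^{1/6})$.

Consider the calibration pairs scoring at least $s$. If those with two light units have expected number at least $K^{2/5}$, then (2) gives $\pi(s)=O(K^{1/3-2/5})\to0$. Otherwise, those with a heavy unit have expected number $(\theta-o(1))\sqrt K$. This number is at most $ab_K\sqrt K$, so $ab_K\ge\theta-o(1)$.

By Chebyshev's inequality, a heavy calibration unit has fewer than $k$ matches with probability $O(K^{-1/3})$. The event that some unit is heavy and $X(s)<k$ thus has probability $O(aK^{-1/3})\to0$.

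No unit is heavy with probability at most $e^{-a}$, which settles the case $b=0$. Given that no unit is heavy, the units are i.i.d., and some cap has expected occupancy at least $b_K\sqrt K-a-1$. For each fixed $b'\in(0,b)$, it receives at least $b'\sqrt K$ units with probability $1-o(1)$. By (4),
$$\limsup\pi(s)\le e^{-\theta/b}\Phi_k(b').$$
Letting $b'\uparrow b$ proves (6).

Now put $f_K(\theta)=\sup\{\pi(s):\lambda(s)\ge\theta\sqrt K\}$, with $\sup\emptyset=0$. This function is non-increasing, and Lemma 3 bounds it by $2e^{-c\sqrt{\theta/(2k)}}$. By (6) and Lemma 3, $\limsup f_K(\theta)\le\Psi_k(\theta)$ for every $\theta>0$. Then (5) and the reverse Fatou lemma give $M\,\mathrm{FAR}_k\le(c_k+o(1))\sqrt K$. Finally $N/M\to1$.

**Part (c).** Fix $\varepsilon\in(0,1)$, an integer $J$, and non-decreasing sequences $a_i,\ell_i$ $(0\le i\le J)$ with $a_0=\ell_0=0$. The population has the following types:

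- a hub of stage $i$, with mass $(a_i-a_{i-1})/m$, for $1\le i\le J$;
- leaves of stage $i$ in each of $K$ colours, each with mass $(\ell_i-\ell_{i-1})/(mK)$;
- a background with the remaining mass.

Units of stages $i$ and $i'$ score $1/\max\{i,i'\}$ if one is a hub or both are leaves of the same colour. All other pairs score $0$. In a cap of positive level, two or more pairwise unmatched units must be leaves of different colours. So the kissing number is at most $K$.

Let $\pi_i=\pi(1/i)$. Counting same-colour trials of stage $1$ and all hub–leaf trials gives
$$N\,\mathrm{FAR}_k\ge\frac{\ell_1^2}{2K}\pi_1+\sum_{i=1}^J(a_i\ell_i-a_{i-1}\ell_{i-1})\pi_i.\tag{7}$$
The event $X(1/i)<k$ holds if the calibration units of stage at most $i$ include no hub and fewer than $k$ same-colour pairs. In both choices below, $m/\sqrt{kK}\to\infty$ ensures that the masses eventually sum to at most one.

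If $k\to\infty$, take $a_i=i\varepsilon$ and $\ell_i=(1-\varepsilon)\sqrt{2kK}$ for $i\ge1$. The same-colour pairs have mean at most $(1-\varepsilon)^2k$, and variance $O(k^{3/2})$ by (2). So $\pi_i\ge e^{-i\varepsilon}-o(1)$. Taking $J$ large and $\varepsilon$ small makes (7) arbitrarily close, in ratio, to $k+\sqrt{2kK}$.

If $k$ is fixed, let $z=-\Phi_k'/\Phi_k$. This hazard rate is increasing because the $\chi_{2k}$ density is log-concave. The supremum in $\Psi_k(\theta)$ is therefore attained where $b^2z(b)=\theta$. Let $b_i$ solve this equation for $\theta=i\varepsilon$, and take $a_i=b_iz(b_i)$ and $\ell_i=b_i\sqrt K$. Both sequences increase, and $a_i\ell_i=i\varepsilon\sqrt K$. The Poisson limit in the birthday problem gives
$$\pi_i\ge e^{-a_i}\Phi_k(b_i)-o(1)=\Psi_k(i\varepsilon)-o(1).$$
So (7) is at least $(1-o(1))\sqrt K\sum_{i\le J}\varepsilon\Psi_k(i\varepsilon)$, and this Riemann sum approaches $c_k$.

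To realize these scores as cosines, replace each type by $m^3$ equally likely copies. Form the matrix with unit diagonal and off-diagonal entries $\eta$ times the type scores. For small $\eta>0$ it is positive definite, hence a Gram matrix of unit vectors, and the kissing number is still at most $K$. Calibration repeats a copy with probability at most $1/m$, so each $\pi_i$ changes by $o(1)$.

When $k\to\infty$ and $K=K_d$, we may instead place the colours at the leaves of a star in $S^{d-1}\subset S^d$. The hubs are obtained by tilting its centre towards the new axis, by tiny angles that increase with the stage. The background is uniform, and a level near $1$ makes its matches negligible. The only extra matches join two hubs, and their expected number is bounded. The estimates for $\pi_i$ are therefore unchanged. □

### A.5 Theorem 3 (number of identities)

Apply (1) to $n$ i.i.d. draws from $Q$ conditioned on a cap, take expectations, and let $n\to\infty$. This gives
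$$h(u;s)^2\le K\bar G(s).\tag{8}$$
Put $K=K_d$, $\rho=\alpha m_0=\min\{1,\sqrt{K\alpha}\}$ and $B=m/m_0$.

*Upper bound.* For $B\ge100\varepsilon^{-3}$ we have $1\le m\rho\le2\alpha N/B$ and $1\le k\le M$. Also $\bar T\le3m\rho$. This is clear if $\rho=1$. Otherwise $K=\alpha m_0^2\le m\rho$ and $\sqrt{2kK}\le\rho\sqrt{2N}\le2m\rho$. Theorem 1 now gives
$$N\,\mathrm{FAR}_k\le k+12\alpha N/B\le\alpha N.$$

Let $Z$ count the calibration pairs whose score $s$ satisfies $\bar G(s)\le(1-\varepsilon)\alpha$. If $Z<k$, all such scores are accepted. We have $k-\mathbb EZ\ge\varepsilon\alpha N/4$. By (2) and (8),
$$\operatorname{Var}Z\le(1+2m\rho)\alpha N\le6(\alpha N)^2/B.$$
Hence $\mathbb P(Z\ge k)\le96/(\varepsilon^2B)\le\varepsilon$.

*Lower bound.* Let $Q$ spread mass $\rho/2$ evenly over the leaves of a star of level $s$, and be uniform otherwise. For $s$ near $1$,
$$\bar G(s)\le\rho^2/(4K)+\alpha/4\le\alpha/2.$$
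An efficient threshold therefore accepts the score $s$ with probability at least $1/2$ under $Q$.

Now replace each unit by the hub, independently with probability $1/(2m)$. No calibration unit is replaced with probability at least $1/2$. The trial is a hub–leaf pair with probability at least $\rho/(4m)$. Validity under this i.i.d. law forces $\alpha\ge\rho/(16m)$, that is, $m\ge m_0/16$. □

### A.6 Theorem 4 (square-root threshold)

*Part (a).* Put $\psi(s)=s^2-(1-s^2)/j$ for $s>0$, and $\psi(s)=-1$ otherwise. Then $\psi(s)\le s$, and $s^\star>\hat\tau_{k,j}$ exactly when $S_{(k)}<\psi(s^\star)$. It remains to check the hypotheses at the start of this appendix with $K=\min\{j,d\}$.

Suppose $r\ge2$ units in the cap at $u$ of level $s$ contain no match. Then $s>0$, and their components orthogonal to $u$ have pairwise inner products below $\psi(s)-s^2\le0$. At most $d$ vectors in $\mathbb R^{d-1}$ have pairwise negative inner products, so $r\le d$. If $r>j$, any $j+1$ of the units would satisfy
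$$(j+1)^2s^2\le\Big\|\sum_{i=1}^{j+1}v_i\Big\|^2<(j+1)\big(1+j\psi(s)\big)=(j+1)^2s^2,$$
which is impossible. So $r\le K$.

For the stars, let $w_1,\dots,w_K\perp u$ be the unit vertices of a centred regular simplex. For $0<s<1$, the leaves $su+\sqrt{1-s^2}\,w_i$ have pairwise scores $s^2-(1-s^2)/(K-1)<\psi(s)$.

*Part (b).* Let $Q$ be the law of $cu+\sqrt{1-c^2}\,W$, with $W$ uniform on the unit sphere of $u^\perp$. A pair scores above $s$ only if $\langle W,W'\rangle>s-c^2$. By the standard bound on the measure of a spherical cap, this has probability at most $e^{-(d-1)(s-c^2)^2/2}\le m^{-3}$. A union bound gives the first claim.

For the second, follow the proof of Theorem 1(a) in Khazem (2026): place $u$ at a uniformly random position among the $m+2$ units and draw the others from $Q$. With probability $2/(m+2)$ the trial contains $u$ and scores exactly $c$, while calibration has law $Q^{\otimes m}$. Hence $\alpha\ge2\,\mathbb P_Q(\hat\tau<c)/(m+2)$. □
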